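\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}

\title{Unrestricted Maximin Surrogate Transformations over All Counterfactual Couplings Avoid the Mean-Effect Paradox for Binary Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A surrogate marker can be transformed to explain as much of the individual treatment effect as possible under the least favorable dependence between the two arms. This maximin criterion does not constrain the average effect on the transformed surrogate, whose sign defines the surrogate paradox. We ask whether its solution nevertheless gets that sign right. Suppose that the outcome is binary, the transformation is unrestricted, and the worst case is taken over all couplings of the two arm-specific distributions. We prove that, in the population for which it is computed, every maximin transformation has an average effect between $\cR^*$ and $2\delta-\cR^*$, where $\delta\ge0$ is the risk difference and $\cR^*\ge0$ is the worst-case utility. Both bounds are sharp, and the transformed surrogate is stochastically larger under treatment. No condition on the surrogate--outcome relationship is needed. In the same setting, $\cR^*$ is positive exactly when $\delta$ exceeds the overlap between the surrogate subdistributions of treated responders and control nonresponders. The sign guarantee does not extend to any larger outcome scale: on any three outcome values, the maximin transformation can reverse the sign of the effect even when the outcome is stochastically larger under treatment. For binary outcomes, it can fail with a restricted basis, with couplings that condition on covariates omitted from the transformation, or with an operator-norm ambiguity set of radius less than one.

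\vspace{0.3cm}
\noindent\textbf{Keywords:} Surrogate paradox; Partial identification; Distributionally robust optimization; Optimal transport; Proportion of treatment effect explained.
\end{abstract}

\section{Introduction}

\subsection{Background}

A surrogate endpoint lets a trial reach a conclusion before the clinical outcome is available. The most serious risk is that the conclusion points in the wrong direction, so that the average effect on the surrogate and the average effect on the outcome have opposite signs. A second requirement concerns individuals: the effect on a patient's surrogate should be informative about the effect on that patient's outcome. This requirement is harder to assess, since it involves the joint distribution of potential outcomes under both treatments, which a trial does not identify.

\citet{liu2026} address the second requirement with a maximin rule. They choose the transformation of the surrogate that most reduces the mean-squared error of predicting the individual effect, in the worst case over the unidentified dependence. A positive worst-case reduction implies that the two individual effects have a positive expected product. As they point out, this alone does not settle the signs of the two average effects.

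The maximin transformation, however, has more than positive utility. It is optimal against a coupling that is in turn least favorable to it. We ask whether this mutual optimality excludes the paradox, or whether the best individual-level guarantee can require an average effect of the wrong sign. The answer depends on the number of values the outcome can take.

\subsection{Related literature}

The surrogate paradox was formalized by \citet{chen2007}. \citet{vanderweele2013} gave sufficient conditions for excluding it, \citet{yin2020} derived optimal testable criteria for a binary surrogate and outcome, and \citet{ma2021} studied an individual-level version. These papers start from a given surrogate and identify distributions under which it is safe. We study a rule for constructing a surrogate and ask whether it is safe under every distribution.

Among transformation-based methods, \citet{wang2020} introduced the individual-level mean-square loss used here and minimized it under working independence of the arms. \citet{wang2022} replaced that loss by an identified one. For both transformations, the proportion of treatment effect explained (PTE) is shown to lie in $[0,1]$ under two further conditions: the transformed surrogate is stochastically larger under treatment, and the arm-specific regressions of the outcome on it are ordered \citep[see also][]{han2021}. In our setting the first condition is a conclusion, and the second is not needed for the sign. Agreement of average effects can also be built into a method. The optimal surrogate of \citet{price2018} achieves it by depending on the treatment arm, and \citet{margueritte2026} note that any marker with a nonzero average effect can be rescaled to achieve it. The transformations studied here do not depend on the arm, and no such agreement is imposed.

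The closest work is that of \citet{liu2026}, to whom the maximin criterion is due. They define the class of all counterfactual distributions compatible with a trial. For computation they use a finite basis and an operator-norm ball of cross-arm correlation matrices, and they treat the mean-effect paradox through additional sufficient conditions. We work with the couplings themselves, as in the optimal transport approach to partial identification \citep{ji2023,balakrishnan2023}. Our proofs combine two standard tools. One is the pairwise exchange inequality satisfied by optimal couplings \citep[Chapter~5]{villani2009}. The other is the fact that least-squares residuals of pairwise differences form a divergence-free flow \citep{jiang2011}.

\subsection{Our contributions}

Our main result concerns a binary outcome and a surrogate of any dimension, with the maximum taken over all square-integrable transformations and the minimum over all couplings of the two arms. We show that the PTE of every maximin transformation lies in $[\tau,2-\tau]$, where $\tau\in[0,1]$ is the worst-case utility divided by the absolute risk difference. The interval is sharp for every $\tau>0$. The result persists when the couplings are restricted by an upper bound on the probability of discordant outcomes, which includes monotone treatment response. It rests on a structural theorem for the least-favorable coupling. To our knowledge, no earlier optimizer of the individual-level loss over treatment-independent transformations has been shown to avoid the paradox without conditions on the surrogate--outcome relationship.

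In the same setting, we determine exactly when the maximin rule returns a nontrivial surrogate. This happens if and only if some definition of surrogate response makes the treated rate of response on \emph{both} endpoints exceed the control rate of response on \emph{either} endpoint. In a misclassification model with risk difference $\delta$, this tolerates an error rate of order $\delta$, whereas the full operator-norm ball tolerates only order $\delta^2$.

Finally, we delimit the guarantee. It fails on every outcome scale with three or more values, and we give binary-outcome counterexamples for three modifications of the maximin problem. Our statements concern the treatment comparison for which the transformation is computed. They do not validate a surrogate for a new treatment.

\section{Target estimand and partial identification}

\subsection{Study setup and surrogate utility}

For $a\in\{0,1\}$, let $(S^{(a)},Y^{(a)})$ denote the potential surrogate and outcome under treatment $a$, and let $P_a$ be their joint distribution in the population of interest. The surrogate takes values in a Polish space, so it may be discrete, continuous or multivariate. Randomization identifies $P_0$ and $P_1$. A \emph{coupling} is a joint distribution $\Q$ of the two pairs with these marginals.

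Let $\cH$ be the Hilbert space of measurable functions $g$ with $\|g\|^2=\sum_a\E\{g(S^{(a)})^2\}<\infty$. Write
\[
\Delta_Y=Y^{(1)}-Y^{(0)},\qquad \Delta_g=g(S^{(1)})-g(S^{(0)}),\qquad
\delta=\E(\Delta_Y),\qquad \delta_g=\E(\Delta_g).
\]
The average effects $\delta$ and $\delta_g$ are the same under every coupling, and $\delta_g/\delta$ is the PTE when $\delta\ne0$. The surrogate utility of \citet{liu2026} is
\begin{equation}\label{eq:utility}
\cR(g;\Q)=\E_\Q(\Delta_Y^2)-\E_\Q\{(\Delta_Y-\Delta_g)^2\}=\E_\Q(2\Delta_Y\Delta_g-\Delta_g^2).
\end{equation}

\begin{definition}[Mean-effect paradox]
A transformation $g$ exhibits the mean-effect surrogate paradox if $\delta_g\,\delta<0$.
\end{definition}

\subsection{The maximin problem over counterfactual couplings}

Let $\cQ_d$ be the set of couplings with $\Q(Y^{(1)}\ne Y^{(0)})\le d$, so that $\cQ_1$ contains all couplings. Define
\[
W(g)=\inf_{\Q\in\cQ_d}\cR(g;\Q),\qquad \cR^*=\sup_{g\in\cH}W(g).
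\]
We call $g$ \emph{maximin} if $W(g)=\cR^*$. We call $\Q^*\in\cQ_d$ \emph{least favorable} if $\sup_{h\in\cH}\cR(h;\Q^*)=\cR^*$.

\begin{assumption}[Binary outcome]\label{ass:binary}
The outcome takes values in $\{0,1\}$, and $|\delta|\le d\le1$.
\end{assumption}

Assumption~\ref{ass:binary} covers response, remission, and survival past a fixed time, and it places no restriction on the surrogate. The default choice is $d=1$. At the other extreme, $d=|\delta|$ imposes monotone treatment response. Intermediate values correspond to lower bounds on the odds ratio between the two potential outcomes, a sensitivity model used for example by \citet{scauda2026}.

We refer to $Y=1$ as response. An individual is \emph{helped}, \emph{harmed}, an \emph{always-responder} or a \emph{never-responder} according as $(Y^{(1)},Y^{(0)})$ equals $(1,0)$, $(0,1)$, $(1,1)$ or $(0,0)$. Interchanging the arms changes the signs of $\Delta_Y$ and $\Delta_g$ and leaves the maximin problem unchanged.

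\begin{proposition}[Population solution]\label{prop:saddle}
Under Assumption~\ref{ass:binary}, $0\le\cR^*\le|\delta|$, and a maximin transformation $g$ and a least-favorable coupling $\Q^*$ exist. For every such pair, $\Q^*$ minimizes $\cR(g;\cdot)$ over $\cQ_d$, and
\begin{equation}\label{eq:normal}
\E_{\Q^*}\{(\Delta_Y-\Delta_g)\Delta_h\}=0\quad\text{for all }h\in\cH,
\qquad
\cR^*=\E_{\Q^*}(\Delta_g^2)=\E_{\Q^*}(\Delta_Y\Delta_g).
\end{equation}
All maximin transformations have the same average effect $\delta_g$.
\end{proposition}

The proposition is a standard minimax argument, and it makes our question well posed: the sign of $\delta_g$ is determined by $P_0$, $P_1$ and $d$, even if $g$ is not unique. Proofs not given in the text are in the Appendix.

\section{Paradox protection for binary outcomes}

\subsection{A sharp bound on the mean effect}

\begin{theorem}[Protection against the mean-effect paradox]\label{thm:main}
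Suppose that Assumption~\ref{ass:binary} holds, and label the arms so that $\delta\ge0$. Every maximin transformation $g$ satisfies
\begin{equation}\label{eq:main}
\cR^*\le\delta_g\le2\delta-\cR^*
\end{equation}
and
\begin{equation}\label{eq:order}
P_1\{g(S)>t\}\ge P_0\{g(S)>t\}\qquad\text{for all }t\in\mathbb R.
\end{equation}
For $d=1$ and every $\tau\in(0,1]$, each bound in \eqref{eq:main} is attained by some $(P_0,P_1)$ with $\cR^*=\tau\delta>0$.
\end{theorem}

Thus the maximin rule either abstains or is correct in sign. If $\cR^*=0$, then $\delta_g=0$ by \eqref{eq:normal}. If $\cR^*>0$, then $\delta_g$ and $\delta$ have the same strict sign, and the surrogate overstates the effect by less than a factor of two. By \eqref{eq:order}, no increasing recoding or dichotomization of $g(S)$ can reverse the sign. With $\tau=\cR^*/|\delta|$, the bound reads
\[
|\mathrm{PTE}-1|\le1-\tau .
\]
The denominator $|\delta|$ in $\tau$ is the smallest value of $\E_\Q(\Delta_Y^2)$ over couplings.

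It is useful to compare \eqref{eq:main} with what follows from the value of the utility alone. Jensen's inequality, applied under a coupling with $\E_\Q(\Delta_Y^2)=|\delta|$, gives $|\delta_g-\delta|\le(|\delta|-\cR^*)^{1/2}$. This fixes the sign only when $\tau>1-|\delta|$, that is, $\tau>0.95$ for a risk difference of five percentage points. Theorem~\ref{thm:main} removes the square root and fixes the sign for every $\tau>0$.

\subsection{Structure of the least-favorable coupling}

The utility rewards a positive $\Delta_g$ among helped individuals. Among individuals whose outcome is unaffected, it penalizes $\Delta_g^2$ without regard to sign, and these individuals may be the large majority. The next theorem explains why they cannot make the average negative.

\begin{theorem}[Least-favorable coupling]\label{thm:structure}
Suppose that Assumption~\ref{ass:binary} holds and $\cR^*>0$, and label the arms so that $\delta>0$. Let $g$ be maximin and $\Q^*$ least favorable. There is $\theta\in(0,1]$ such that, after adding a constant to $g$, the following hold $\Q^*$-almost surely.
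\begin{enumerate}
\item[(a)] If $\Delta_g\ne0$, then $g(S^{(0)})$ and $g(S^{(1)})$ both lie in $[0,\theta]$.
\item[(b)] A harmed individual has $g(S^{(0)})=0$ and $g(S^{(1)})=\theta$.
\item[(c)] A never-responder with $\Delta_g\ne0$ has $g(S^{(0)})=0$.
\item[(d)] An always-responder with $\Delta_g\ne0$ has $g(S^{(1)})=\theta$.
\end{enumerate}
In particular, $\Delta_g\ge0$ for every individual who is not helped.
\end{theorem}

The adversary wants helped individuals to show little surrogate effect. It therefore pairs treated responders with the highest-scoring control nonresponders, and leaves the lowest-scoring ones as never-responders. The maximin transformation responds by flattening the scores in that lower range. A never-responder whose score changes then starts from the bottom of $[0,\theta]$ and can only move up. The same happens at the top for always-responders. Although $\Q^*$ need not be the true coupling, it can be used to compute $\delta_g$, which does not depend on the coupling.

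\subsection{Existence of a nontrivial robust surrogate}

Theorem~\ref{thm:main} is informative when $\cR^*>0$, so we next characterize that condition. Label the arms so that $\delta\ge0$. Let $f_1$ and $f_0$ be the densities of the subdistributions $P_1(S\in\cdot\,,Y=1)$ and $P_0(S\in\cdot\,,Y=0)$ with respect to a common measure $\mu$. For a measurable set $B$, define
\[
\kappa(B)=P_1(S\in B\text{ and }Y=1)-P_0(S\in B\text{ or }Y=1),
\qquad
\omega=\int\min(f_1,f_0)\,d\mu .
\]
The quantity $\omega$ is the overlap between treated responders and control nonresponders.

\begin{theorem}[Positivity of the robust utility]\label{thm:frontier}
Under Assumption~\ref{ass:binary} with $\delta\ge0$, we have $\sup_B\kappa(B)=\delta-\omega$, attained at $B=\{f_1>f_0\}$, and
\begin{equation}\label{eq:frontier}
(\delta-\omega)_+^2\le\cR^*\le(\delta-\omega)_+ .
\end{equation}
Hence $\cR^*>0$ if and only if $\delta>\omega$.
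\end{theorem}

The existence question is therefore a classification problem between two of the four observed groups. The surrogate distributions of treated nonresponders and control responders play no role. Neither does $d$: assuming that treatment harms nobody cannot turn a zero robust utility into a positive one.

The criterion can also be checked on trial data without solving the maximin problem. Choose $B$ on a training sample, and estimate $\kappa(B)$ by the difference of two proportions in independent validation samples of sizes $n_1$ and $n_0$ from $P_1$ and $P_0$. By Hoeffding's inequality,
\[
L=\widehat\kappa(B)-\{(n_1^{-1}+n_0^{-1})\log(1/\alpha)/2\}^{1/2}
\]
is at most $\kappa(B)$ with probability at least $1-\alpha$. On that event $\cR^*\ge L_+^2$, whatever the dimension of $S$.

\section{Finite bases and covariate shift}

The transformation is usually restricted to the span of a finite basis. The guarantee survives when this restriction loses little utility.

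\begin{corollary}[Nearly maximin transformations]\label{cor:near}
Under Assumption~\ref{ass:binary} with $\delta\ge0$, every $h\in\cH$ satisfies
\[
\delta_h\ge\cR^*-\{\cR^*-W(h)\}^{1/2}.
\]
If $\cR^*>0$ and $\cH_1\subset\cH_2\subset\cdots$ have a dense union in $\cH$, then for all large $k$ every maximizer $h$ of $W$ over $\cH_k$ has $\delta_h>0$.
\end{corollary}

\begin{proof}
Let $g$ be maximin. By \eqref{eq:normal} and Jensen's inequality,
\[
W(h)\le\cR(h;\Q^*)=\cR^*-\E_{\Q^*}\{(\Delta_h-\Delta_g)^2\}\le\cR^*-(\delta_h-\delta_g)^2 .
\]
Now apply \eqref{eq:main}. The second claim follows because $W$ is continuous on $\cH$, by \eqref{eq:lipschitz} below.
\end{proof}

Next, suppose as in \citet{liu2026} that the arm-specific distributions given baseline covariates $X$ are shared by a source and a target population. One option is to use $X$ only to transport $P_0$ and $P_1$ to the target. Theorems~\ref{thm:main}--\ref{thm:frontier} then apply as stated. Another option is to couple the arms within levels of $X$ and let the transformation depend on $X$. A single transformation then serves every target.

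\begin{corollary}[Protection under covariate shift]\label{cor:shift}
Let $Y$ be binary and let $X$ take finitely many values. In stratum $x$, let $\delta(x)$ be the risk difference, and let $g(\cdot,x)$ be maximin over all couplings of the conditional distributions, with value $\cR^*(x)$. For every target distribution of $X$, the function $g$ maximizes the worst-case utility over within-stratum couplings among all functions of $(S,X)$, with value $\E\{\cR^*(X)\}$. Its target average effect satisfies
\[
|\delta_g-\delta|\le\E|\delta(X)|-\E\{\cR^*(X)\}.
\]
In particular, if $\delta(x)$ does not change sign, $g$ avoids the paradox in every target population.
\end{corollary}

\begin{proof}
The maximin problem separates across strata. Apply \eqref{eq:main} in each stratum and average.
\end{proof}

\section{Limits of the guarantee}

We first show that two-point scales are the only outcome scales on which the sign guarantee holds for all distributions.

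\begin{theorem}[Failure with three outcome values]\label{thm:three}
Take the worst case over all couplings. For any three distinct real numbers, there are distributions $P_0$ and $P_1$ with outcomes among these numbers and a three-valued surrogate such that:
\begin{enumerate}
\item[(a)] $Y^{(1)}$ is stochastically larger than $Y^{(0)}$, with $\delta>0$, and $\cR^*>0$;
\item[(b)] a maximin transformation exists, and every maximin transformation has $\delta_g<0$.
\end{enumerate}
\end{theorem}

For such distributions, the best individual-level guarantee and the correct average sign are incompatible. The sign can still be secured by giving up maximin optimality for $Y$ itself. Suppose that $Y$ takes values $y_0<\dots<y_k$ and is stochastically larger under treatment. Let $g_i$ be maximin for the binary outcome $\one(Y\ge y_i)$, with value $\cR_i^*$. Summing \eqref{eq:main} shows that $g=\sum_i(y_i-y_{i-1})g_i$ satisfies $\rho\le\delta_g\le2\delta-\rho$, where $\rho=\sum_i(y_i-y_{i-1})\cR_i^*$.

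We now return to binary outcomes and vary the maximin problem. For a scalar surrogate, $g(s)=\beta s$ and no covariates, the operator-norm criterion of \citet{liu2026} is as follows. Let $V_a$ be the covariance matrix of $(Y^{(a)},S^{(a)})$, let $\delta_S=\E(S^{(1)}-S^{(0)})$, and put
\[
M(\Gamma)=V_1+V_0-V_1^{1/2}\Gamma V_0^{1/2}-V_0^{1/2}\Gamma^\top V_1^{1/2}+(\delta,\delta_S)^\top(\delta,\delta_S).
\]
Writing $c(\Gamma)=M(\Gamma)_{21}$ and $G(\Gamma)=M(\Gamma)_{22}$, they solve
\begin{equation}\label{eq:moment}
\max_{\beta}\ \min_{\|\Gamma\|_{\rm op}\le r}\{2\beta c(\Gamma)-\beta^2G(\Gamma)\},\qquad r=1-\varepsilon_\Gamma .
\end{equation}
When $\varepsilon_\Gamma>0$ and both $V_a$ are positive definite, their Theorem~1 shows that $G>0$ and that the solution is $c(\Gamma)/G(\Gamma)$ at an admissible $\Gamma$. Their ridge-stabilized solution has the same form. The case $\varepsilon_\Gamma=1$ is working independence.

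\begin{proposition}[Failure of modified criteria]\label{prop:fail}
Each of the following modifications admits an example with a binary outcome and positive worst-case utility in which $\delta_g<0<\delta$ for the resulting transformation.
\begin{enumerate}
\item[(a)] All couplings are allowed, but $g$ must be linear in $S$.
\item[(b)] The arms are coupled within levels of a binary covariate, while $g$ is an unrestricted function of $S$ alone. The example has $\delta(x)\ge0$ in both strata.
\item[(c)] The surrogate is binary and \eqref{eq:moment} is used with any fixed $\varepsilon_\Gamma\in(0,1]$, with or without ridge stabilization.
\end{enumerate}
\end{proposition}

Part (a) confirms that positive worst-case utility is not enough, so Theorem~\ref{thm:main} is a consequence of optimality. Parts (b) and (c) show that narrowing the ambiguity set can remove the protection. This is so even when the narrowing uses correct information, as in (b). The restriction defining $\cQ_d$ is harmless because it leaves the adversary the exchanges used in the proof of Theorem~\ref{thm:structure}.

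\section{Numerical illustration}

Removing the margin in \eqref{eq:moment}, so that $r=1$, makes the criterion valid for all couplings. It also admits covariance matrices that no coupling can produce. The following model measures the cost.

\begin{proposition}[A misclassified outcome as surrogate]\label{prop:misclass}
Let the response rates be $(1+\delta)/2$ under treatment and $(1-\delta)/2$ under control, with $0<\delta<1$. In each arm, let $S$ equal $1-Y$ with probability $e\in(0,1/2)$, independently of $Y$, and equal $Y$ otherwise. Then $\cR^*>0$ if and only if $e<\delta/(1+\delta)$. The value of \eqref{eq:moment} with $r=1$ is positive if and only if
\[
e<\frac12\left\{1-\left(\frac{1-\delta^2}{1+3\delta^2}\right)^{1/2}\right\}=\delta^2+O(\delta^4).
\]
\end{proposition}

\begin{table}[ht]
\centering
\begin{tabular}{lrrrr}
\toprule
Risk difference $\delta$ & 0.05 & 0.10 & 0.20 & 0.30\\
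\midrule
All couplings & 4.76\% & 9.09\% & 16.67\% & 23.08\%\\
Full operator-norm ball & 0.25\% & 0.98\% & 3.71\% & 7.68\%\\
\bottomrule
\end{tabular}
\caption{Misclassification rates below which the worst-case utility is positive, computed from Proposition~\ref{prop:misclass}.}\label{tab:misclass}
\end{table}

Table~\ref{tab:misclass} shows a large difference at common effect sizes. At a risk difference of $0.05$, the coupling criterion accepts a surrogate with about nineteen times the error rate allowed by the full operator-norm ball.

\section{Discussion}

For a binary outcome, an unrestricted transformation that is optimal against all counterfactual couplings cannot have an average effect of the wrong sign. A constraint excluding the mean-effect paradox would therefore cost no worst-case utility. The normalized utility $\tau$ also bounds the relative error of the surrogate-based average effect by $1-\tau$. For other outcome scales, and for the modified criteria in Proposition~\ref{prop:fail}, the sign has to be checked or imposed separately.

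Two questions remain. Proposition~\ref{prop:fail}(c) uses a positive margin, and we have not determined whether the full operator-norm ball with an unrestricted transformation avoids the paradox for every binary outcome. In addition, Theorem~\ref{thm:three} classifies outcome scales but not pairs of outcome distributions. Some non-binary pairs are protected. For example, if the two outcome distributions differ by a location shift, one coupling has $\Delta_Y\equiv\delta$, and then positive utility under all couplings forces $\delta\,\delta_g>0$. It would be of interest to describe all pairs that are protected for every surrogate.

\begin{thebibliography}{99}

\bibitem[Balakrishnan et~al.(2023)]{balakrishnan2023}
Balakrishnan, S., Kennedy, E., and Wasserman, L. (2023). Conservative inference for counterfactuals. arXiv:2310.12757.

\bibitem[Chen et~al.(2007)]{chen2007}
Chen, H., Geng, Z., and Jia, J. (2007). Criteria for surrogate end points. \emph{Journal of the Royal Statistical Society, Series B}, 69:919--932.

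\bibitem[Han et~al.(2021)]{han2021}
Han, L., Wang, X., and Cai, T. (2021). On the evaluation of surrogate markers in real world data settings. arXiv:2104.05513.

\bibitem[Ji et~al.(2023)]{ji2023}
Ji, W., Lei, L., and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

\bibitem[Jiang et~al.(2011)]{jiang2011}
Jiang, X., Lim, L.-H., Yao, Y., and Ye, Y. (2011). Statistical ranking and combinatorial Hodge theory. \emph{Mathematical Programming}, 127:203--244.

\bibitem[Liu et~al.(2026)]{liu2026}
Liu, M., Jiang, T., Zhan, K., Zhang, Z., and Wang, X. (2026). A distributionally robust framework for safe and generalizable utilization of surrogate markers. arXiv:2611.18970.

\bibitem[Ma et~al.(2021)]{ma2021}
Ma, L., Yin, Y., Liu, L., and Geng, Z. (2021). On the individual surrogate paradox. \emph{Biostatistics}, 22. arXiv:1712.08732.

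\bibitem[Margueritte et~al.(2026)]{margueritte2026}
Margueritte, A.-U., Balc{\i}o\u{g}lu, A.~Z., Krijthe, J., Zachariah, D., and Johansson, F.~D. (2026). Learning plug-in surrogate endpoints for randomized experiments. arXiv:2605.12051.

\bibitem[Price et~al.(2018)]{price2018}
Price, B.~L., Gilbert, P.~B., and van der Laan, M.~J. (2018). Estimation of the optimal surrogate based on a randomized trial. \emph{Biometrics}, 74:1271--1281.

\bibitem[Scauda et~al.(2026)]{scauda2026}
Scauda, M., Freidling, T., and Zhao, Q. (2026). Counterfactual optimization of policy interventions: Lexical ordering and leapfrogging. arXiv:2608.20505.

\bibitem[Sion(1958)]{sion1958}
Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8:171--176.

\bibitem[VanderWeele(2013)]{vanderweele2013}
VanderWeele, T.~J. (2013). Surrogate measures and consistent surrogates. \emph{Biometrics}, 69:561--565.

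\bibitem[Villani(2009)]{villani2009}
Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

\bibitem[Wang et~al.(2020)]{wang2020}
Wang, X., Parast, L., Tian, L., and Cai, T. (2020). Model-free approach to quantifying the proportion of treatment effect explained by a surrogate marker. \emph{Biometrika}, 107:107--122.

\bibitem[Wang et~al.(2022)]{wang2022}
Wang, X., Parast, L., Tian, L., and Cai, T. (2022). Towards optimal use of surrogate markers to improve power. arXiv:2209.08414.

\bibitem[Yin et~al.(2020)]{yin2020}
Yin, Y., Liu, L., Geng, Z., and Luo, P. (2020). Novel criteria to exclude the surrogate paradox and their optimalities. \emph{Scandinavian Journal of Statistics}, 47. arXiv:1607.05454.

\end{thebibliography}

\appendix

\section{Proofs}

Throughout, $p_a=P_a(Y=1)$ for a binary outcome, and $\E(T;F)$ means $\E(T\one_F)$.

\subsection{Proof of Proposition~\ref{prop:saddle}}

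Assume $\delta\ge0$. Define $\Q^\circ$ by coupling the outcomes so that nobody is harmed, and then drawing the two surrogates independently from $P_a(\cdot\mid Y^{(a)})$. Then $\Q^\circ\in\cQ_d$ and $\cR(g;\Q^\circ)\le\E_{\Q^\circ}(\Delta_Y^2)=\delta$. Since $W(0)=0$, we obtain $0\le\cR^*\le\delta$.

For every coupling, $\{\E_\Q(\Delta_g^2)\}^{1/2}\le\sqrt2\|g\|$. Hence
\begin{equation}\label{eq:lipschitz}
|\cR(g;\Q)-\cR(h;\Q)|\le2(\sqrt2+\|g\|+\|h\|)\,\|g-h\|
\end{equation}
uniformly in $\Q$. In particular, $W$ is concave and continuous, and thus weakly upper semicontinuous.

\emph{Existence of a maximin transformation.} If $\cR^*=0$, take $g=0$. Otherwise $\delta>0$. If $W(g)\ge0$, then $\cR(g;\Q^\circ)\ge0$, and the Cauchy--Schwarz inequality gives $\E_{\Q^\circ}(\Delta_g^2)\le4$. With $m_{ay}=\E\{g(S^{(a)})\mid Y^{(a)}=y\}$,
\begin{align*}
\E_{\Q^\circ}(\Delta_g^2)={}&\sum_a\E\big[\operatorname{Var}\{g(S^{(a)})\mid Y^{(a)}\}\big]\\
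&+\delta(m_{11}-m_{00})^2+(1-p_1)(m_{10}-m_{00})^2+p_0(m_{11}-m_{01})^2,
\end{align*}
where terms for empty groups are omitted. Adding a constant to $g$ does not change $W$, so we may take $m_{00}=0$. The display then bounds $\|g\|$. A maximizing sequence therefore has a weakly convergent subsequence, whose limit is maximin.

\emph{Existence of a least-favorable coupling.} The set $\cQ_d$ is convex and weakly compact. The map $\Q\mapsto\cR(g;\Q)$ is affine, and it is weakly continuous when $g$ is bounded and continuous. Such functions are dense in $\cH$, so by \eqref{eq:lipschitz} the map is weakly continuous on $\cQ_d$ for all $g\in\cH$. The minimax theorem of \citet{sion1958} allows the supremum and minimum to be interchanged for a separately continuous concave--convex function on two convex sets, when the set of the minimizing variable is compact. Hence $\min_{\Q\in\cQ_d}\sup_h\cR(h;\Q)=\cR^*$, where the minimum is attained by lower semicontinuity.

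\emph{Optimality conditions.} For any maximin $g$ and least-favorable $\Q^*$,
\[
\cR^*=W(g)\le\cR(g;\Q^*)\le\sup_h\cR(h;\Q^*)=\cR^* .
\]
Thus $\Q^*$ minimizes $\cR(g;\cdot)$ and $g$ maximizes $\cR(\cdot;\Q^*)$. The latter is a least-squares problem, whose normal equations are the first part of \eqref{eq:normal}. Taking $h=g$ gives the second part. If $g'$ is also maximin, subtracting the two normal equations with $h=g-g'$ gives $\Delta_g=\Delta_{g'}$ almost surely under $\Q^*$, so $\delta_g=\delta_{g'}$. \qed

\subsection{Proof of Theorem~\ref{thm:structure}}

All probabilities and expectations are under $\Q^*$. Let $K\subset\{0,1\}^2\times\mathbb R^2$ be the closed support of
\[
Z=\big(Y^{(1)},Y^{(0)},g(S^{(1)}),g(S^{(0)})\big).
\]
For $z=(y_1,y_0,u_1,u_0)$, put
\[
v(z)=u_1-u_0,\qquad w(z)=(y_1-y_0)\sgn v(z)-|v(z)| .
\]
Call $z\in K$ a \emph{mover} if $v(z)\ne0$. A mover is a \emph{driver} if $w(z)\ge0$ and a \emph{strict driver} if $w(z)>0$. Thus a driver is either helped with $0<v\le1$ or harmed with $-1\le v<0$, and it is strict when $|v|<1$.

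\medskip\noindent\emph{Step 1: the exchange inequality.}
For $z,z'\in K$, write $\eta_a=y_a-y_a'$ and $\xi_a=u_a-u_a'$. We claim that
\begin{equation}\label{eq:exchange}
(\xi_1-\eta_1)(\xi_0-\eta_0)\le\eta_1\eta_0\qquad\text{whenever }\eta_1\eta_0\le0 .
\end{equation}
Exchange the control coordinates of $z$ and $z'$. This changes the number of discordant outcome pairs among the two by $2\eta_1\eta_0\le0$. By the first form of \eqref{eq:utility}, it changes their total utility by $2\eta_1\eta_0-2(\xi_1-\eta_1)(\xi_0-\eta_0)$.

If \eqref{eq:exchange} fails, the latter change is negative for all pairs from small disjoint neighborhoods of $z$ and $z'$ on which the outcomes are constant. Both neighborhoods have positive probability. Remove the same small mass from $\Q^*$ on each, proportionally to $\Q^*$, pair the removed individuals independently, and exchange their control pairs $(S^{(0)},Y^{(0)})$. The result is a coupling in $\cQ_d$ with smaller $\cR(g;\cdot)$, contradicting Proposition~\ref{prop:saddle}.

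If $z$ is helped and $z'$ is harmed, \eqref{eq:exchange} reads $(1-\xi_1)(1+\xi_0)\ge1$. Two numbers with product at least one have a sum of absolute value at least two, so $|2-(\xi_1-\xi_0)|\ge2$. That is,
\begin{equation}\label{eq:gap}
v(z)-v(z')\notin(0,4)\qquad\text{for helped }z\in K\text{ and harmed }z'\in K .
\end{equation}

\medskip\noindent\emph{Step 2: balance across cuts.}
A \emph{cut} is a half-line $C=(t,\infty)$ or $C=[t,\infty)$. Say that $z$ \emph{crosses} $C$ if exactly one of $u_0,u_1$ lies in $C$. In that case $\one_C(u_1)-\one_C(u_0)=\sgn v(z)$. Taking $h=\one_C\circ g$ in \eqref{eq:normal} gives
\begin{equation}\label{eq:balance}
\E\{w(Z);\,Z\text{ crosses }C\}=0 .
\end{equation}
This has two consequences.
\begin{enumerate}
\item[(B1)] A cut that is crossed with positive probability is crossed by some driver.
\item[(B2)] A cut that is crossed with positive probability by points with $w<0$ is crossed by some strict driver.
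\end{enumerate}

\medskip\noindent\emph{Step 3: the range of the movers.}
Since $\E\{v(Z)^2\}=\cR^*>0$, some cut with a rational endpoint is crossed with positive probability, so drivers exist by (B1). A helped driver $z$ and a harmed driver $z'$ would have $v(z)-v(z')\in(0,2]$, contrary to \eqref{eq:gap}. Hence all drivers are of one type. Label the arms so that they are all helped. We show in Step~4 that this is the labeling with $\delta>0$.

For two drivers, \eqref{eq:exchange} gives $\xi_1\xi_0\le0$, so their intervals $[u_0,u_1]$ are nested. Each has length at most one. The closure of the union of all these intervals is therefore an interval of length $\theta\in(0,1]$, and after adding a constant to $g$ we may take it to be $[0,\theta]$. By nestedness, a sequence of drivers converges to
\[
z^*=(1,0,\theta,0).
\]
Since $K$ is closed, $z^*\in K$, and $z^*$ is itself a driver.

Suppose that a mover has $u_0$ or $u_1$ outside $[0,\theta]$. Then some $t\notin[0,\theta]$ lies strictly between $u_0$ and $u_1$. A whole neighborhood of the mover crosses $(t,\infty)$, so this cut is crossed with positive probability. No driver crosses it, contradicting (B1). This proves (a), and shows that $|v|\le\theta$ on $K$.

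\medskip\noindent\emph{Step 4: harmed individuals.}
If $z'\in K$ is harmed, then $v(z^*)-v(z')\in[0,2]$, and \eqref{eq:gap} forces $v(z')=\theta$. Together with (a), this proves (b). Let $\pi$ be the probability of harm and let $\mathsf H$ be the event of being helped, which has probability $\delta+\pi$. By \eqref{eq:normal},
\begin{equation}\label{eq:value}
\cR^*=\E(\Delta_g;\mathsf H)-\theta\pi .
\end{equation}
The right side is at most $\theta\delta$, so $\delta>0$ as claimed.

\medskip\noindent\emph{Step 5: never-responders.}
Let $K_0$ be the set of never-responder movers $z'$ with $u_0'>0$. Take $z'\in K_0$ and a driver $z$ with $u_0=0$. Here $\eta_1=1$, $\eta_0=0$ and $\xi_0<0$, so \eqref{eq:exchange} gives
\begin{equation}\label{eq:never}
u_1-u_1'\ge1 .
\end{equation}
With $z=z^*$, this forces $u_1'=0$. Thus every point of $K_0$ crosses $(0,\infty)$, and it has $w<0$. If $K_0$ had positive probability, (B2) would give a strict driver crossing $(0,\infty)$. That driver would have $u_0=0$ and $u_1<1$, contradicting \eqref{eq:never}. This proves (c).

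\medskip\noindent\emph{Step 6: always-responders.}
Let $K_1$ be the set of always-responder movers $z'$ with $u_1'<\theta$. Take $z'\in K_1$ and a driver $z$ with $u_1=\theta$. Here $\eta_1=0$, $\eta_0=-1$ and $\xi_1>0$, so \eqref{eq:exchange} gives
\begin{equation}\label{eq:always}
u_0'-u_0\ge1 .
\end{equation}
With $z=z^*$, this forces $u_0'=\theta$. Thus every point of $K_1$ crosses $[\theta,\infty)$, and it has $w<0$. If $K_1$ had positive probability, (B2) would give a strict driver crossing $[\theta,\infty)$. That driver would have $u_1=\theta$ and $\theta-u_0<1$, contradicting \eqref{eq:always}. This proves (d). \qed

\subsection{Proof of Theorem~\ref{thm:main}}

If $\cR^*=0$, then $\Delta_g=0$ almost surely under $\Q^*$ by \eqref{eq:normal}, and both \eqref{eq:main} and \eqref{eq:order} follow. Suppose that $\cR^*>0$, and keep the notation of the preceding proof. Let $\mathsf N$ and $\mathsf A$ be the events of being a never-responder and an always-responder.

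\medskip\noindent\emph{Lower bound.}
By Theorem~\ref{thm:structure}(b) and \eqref{eq:value},
\begin{equation}\label{eq:decomp}
\delta_g=\cR^*+2\theta\pi+\E(\Delta_g;\mathsf N)+\E(\Delta_g;\mathsf A).
\end{equation}
The last three terms are nonnegative by Theorem~\ref{thm:structure}, so $\delta_g\ge\cR^*$.

\medskip\noindent\emph{Upper bound.}
Apply \eqref{eq:balance} to the cut $(0,\infty)$, and consider the four types in turn. Almost every never-responder mover crosses it, with $w=-\Delta_g$. Every harmed individual crosses it, with $w=-(1+\theta)$. Always-responders have $w\le0$. A helped individual contributes at most $1-\Delta_g$, a nonnegative quantity, whether or not it crosses. Therefore, using \eqref{eq:value},
\[
\E(\Delta_g;\mathsf N)+(1+\theta)\pi\le\E(1-\Delta_g;\mathsf H)=\delta+\pi-\cR^*-\theta\pi ,
\]
that is, $\E(\Delta_g;\mathsf N)\le\delta-\cR^*-2\theta\pi$. The cut $[\theta,\infty)$ is crossed by every harmed individual and almost every always-responder mover, so the same argument gives the same bound for $\E(\Delta_g;\mathsf A)$. Substituting both into \eqref{eq:decomp} yields $\delta_g\le2\delta-\cR^*-2\theta\pi\le2\delta-\cR^*$.

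\medskip\noindent\emph{Stochastic ordering.}
Every point with $v>0$ has $w\le1$. By Theorem~\ref{thm:structure}, almost every point with $v<0$ is helped, and so has $w\le-1$. For $C=(t,\infty)$, equation \eqref{eq:balance} then gives
\[
0\le\Q^*(Z\text{ crosses }C,\ v>0)-\Q^*(Z\text{ crosses }C,\ v<0)=P_1\{g(S)>t\}-P_0\{g(S)>t\}.
\]

\medskip\noindent\emph{Sharpness.}
Fix $\tau\in(0,1]$. For the lower bound, take any $\delta\in(0,1]$ and let $(S,Y)=(0,0)$ under control. Under treatment, let $(S,Y)$ equal $(1,1)$, $(0,1)$ and $(0,0)$ with probabilities $\tau\delta$, $(1-\tau)\delta$ and $1-\delta$. The coupling is unique, $g(s)=s$ is optimal, and $\delta_g=\cR^*=\tau\delta$.

For the upper bound, put $\delta=\tau/(4-3\tau)$ and $q=2(1-\tau)/(4-3\tau)$, so that $\delta+2q=1$ and $q\tau/2=\delta(1-\tau)$. Let $(S,Y)$ equal $(2,1)$ and $(1,0)$ with probabilities $\delta+q$ and $q$ under treatment. Let it equal $(0,0)$ and $(1,1)$ with the same probabilities under control. Take $g(s)=\tau s/2$. A coupling is determined by its harm probability $\pi\in[0,q]$, and
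\[
\cR(g;\Q)=(\delta+\pi)(2\tau-\tau^2)-(q-\pi)\tau^2/2 .
\]
This is minimized at $\pi=0$. Under that coupling, for every $h$,
\[
\E\{(\Delta_Y-\Delta_g)\Delta_h\}=\delta(1-\tau)\{h(2)-h(0)\}-\frac{q\tau}2\{h(1)-h(0)\}-\frac{q\tau}2\{h(2)-h(1)\}=0 .
\]
So $g$ and this coupling form a saddle point, and $g$ is maximin. Finally, $\cR^*=\E(\Delta_Y\Delta_g)=\tau\delta$ and $\delta_g=\tau\delta+\tau q=2\delta-\cR^*$. \qed

\subsection{Proof of Theorem~\ref{thm:frontier}}

We have $\kappa(B)=\int_Bf_1\,d\mu+\int_{B^c}f_0\,d\mu-1$. This is maximized at $B=\{f_1>f_0\}$, where it equals $p_1+(1-p_0)-\omega-1=\delta-\omega$.

\medskip\noindent\emph{Lower bound.}
For $y_a,b_a\in\{0,1\}$,
\[
(y_1-y_0)(b_1-b_0)\ge y_1b_1+(1-y_0)(1-b_0)-1 .
\]
Indeed, equality holds if $y_1=b_1=1$ or $y_0=b_0=0$, and otherwise the right side is $-1$. Hence $\E_\Q(\Delta_Y\Delta_{\one_B})\ge\kappa(B)$ under every coupling. Since $|\Delta_{\one_B}|\le1$, we get $W(t\one_B)\ge2t\kappa(B)-t^2$ for $t\ge0$. Take the optimal $B$ and $t=(\delta-\omega)_+$.

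\medskip\noindent\emph{Upper bound.}
Let $\nu$ be the measure $\min(f_1,f_0)\,d\mu$, scaled down to total mass $m=\min(\delta,\omega)$. Form a group of helped individuals with $S^{(1)}=S^{(0)}$ distributed according to $\nu$. The remaining parts of $P_1$ and $P_0$ have equal total mass, and their response masses satisfy $p_1-m\ge p_0$. They can therefore be coupled with nobody harmed and with a helped mass of $\delta-m=(\delta-\omega)_+$. The resulting coupling $\Q$ belongs to $\cQ_d$. For every $g$, the integrand $2\Delta_Y\Delta_g-\Delta_g^2$ vanishes on the first group and is at most $\Delta_Y^2$ on the rest. Thus $\cR(g;\Q)\le(\delta-\omega)_+$. \qed

\subsection{Proof of Theorem~\ref{thm:three}}

An increasing affine change of the outcome scale multiplies maximin transformations by a positive constant. We may therefore take the three values to be $0<u<1$. Put $s=u/2$ and $\epsilon=u(1-u)/4$, let $S$ take values in $\{0,s,1\}$, and let $g(S)=\epsilon S$. Let $\Q^*$ consist of the following three types.
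\begin{center}
\begin{tabular}{ccccc}
\toprule
Type $i$ & $(S^{(1)},Y^{(1)})$ & $(S^{(0)},Y^{(0)})$ & $\Delta_g$ & $r_i=\Delta_Y-\Delta_g$\\
\midrule
1 & $(0,0)$ & $(s,0)$ & $-\epsilon s$ & $\epsilon s$\\
2 & $(1,1)$ & $(0,u)$ & $\epsilon$ & $1-u-\epsilon$\\
3 & $(s,1)$ & $(1,0)$ & $-\epsilon(1-s)$ & $1+\epsilon(1-s)$\\
\bottomrule
\end{tabular}
\end{center}
All $r_i$ are positive. Give type $i$ probability $\gamma/r_i$, where $\gamma>0$ is a normalizing constant, and let $P_1$ and $P_0$ be the marginals. Since $\Delta_Y\ge0$ for all types and $\Delta_Y>0$ for two of them, the outcome is stochastically larger under treatment and $\delta>0$.

For every $h$,
\[
\E_{\Q^*}\{(\Delta_Y-\Delta_g)\Delta_h\}=\gamma\big[\{h(0)-h(s)\}+\{h(1)-h(0)\}+\{h(s)-h(1)\}\big]=0 ,
\]
so $g$ maximizes $\cR(\cdot;\Q^*)$.

We next show that $\Q^*$ minimizes $\cR(g;\cdot)$. Pairing treated atom $i$ with control atom $j$ gives utility $c_{ij}=2\epsilon a_{ij}-\epsilon^2b_{ij}$. Here $b_{ij}\in[0,1]$ is the squared surrogate difference, and $a_{ij}$ is the product of the outcome and surrogate differences:
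\[
(a_{ij})=\begin{pmatrix}0&0&0\\1-s&1-u&0\\0&(1-u)s&s-1\end{pmatrix}.
\]
The identity permutation has $\sum_ia_{ii}=-u/2$. The only other permutation that uses the negative entry is the transposition of $1$ and $2$, whose sum is zero. Hence every permutation $\sigma$ other than the identity satisfies
\[
\sum_ic_{i\sigma(i)}\ge-3\epsilon^2>-\epsilon u\ge\sum_ic_{ii}.
\]
Any coupling $\Q=(q_{ij})$ has its $i$th row sum equal to its $i$th column sum. Its off-diagonal part is therefore a nonnegative combination of directed cycles. It follows that
\[
\cR(g;\Q)-\cR(g;\Q^*)=\sum_{i\ne j}q_{ij}(c_{ij}-c_{ii})
\]
is a nonnegative combination of terms $\sum_i(c_{i\sigma(i)}-c_{ii})$, and is nonnegative.

Thus $(g,\Q^*)$ is a saddle point, $g$ is maximin, and $\cR^*=\E_{\Q^*}(\Delta_g^2)>0$. Any other maximin transformation also maximizes $\cR(\cdot;\Q^*)$, and so has the same average effect, as in the proof of Proposition~\ref{prop:saddle}. Finally, since $2\epsilon<1-u$,
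\[
\delta_g=\gamma\left\{-1+\frac{\epsilon}{1-u-\epsilon}-\frac{\epsilon(1-s)}{1+\epsilon(1-s)}\right\}<0 .
\]
This completes the proof. \qed

\subsection{Proofs of Propositions~\ref{prop:fail} and~\ref{prop:misclass}}

We first record a formula for the case $V_1=V_0=V$. Let $x_1$ and $x_2$ be the columns of $V^{1/2}$. Then
\[
c(\Gamma)=\delta\delta_S+2V_{12}-\operatorname{tr}\{\Gamma(x_1x_2^\top+x_2x_1^\top)\}.
\]
The matrix $x_1x_2^\top+x_2x_1^\top$ has eigenvalues $V_{12}\pm(V_{11}V_{22})^{1/2}$, so its nuclear norm is $2(V_{11}V_{22})^{1/2}$. By the duality of the nuclear and operator norms,
\begin{equation}\label{eq:cmin}
\min_{\|\Gamma\|_{\rm op}\le r}c(\Gamma)=\delta\delta_S+2V_{12}-2r(V_{11}V_{22})^{1/2}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
(a) Let $(S,Y)=(0,0)$ under control. Under treatment, let $(S,Y)$ equal $(1,1)$ or $(-2,0)$ with equal probability. The coupling is unique and the optimal slope is $1/5$. The utility is $1/10$, while $\delta=1/2$ and $\delta_g=-1/10$.

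(b) In a stratum of probability $1/3$, let $(S,Y)$ be $(1,1)$ under treatment and $(0,0)$ under control. In the other stratum, let it be $(0,0)$ under treatment and $(1,0)$ under control. The within-stratum coupling is unique, and the optimum has $g(1)-g(0)=1/3$. The utility is $1/9$, while $\delta=1/3$ and $\delta_g=-1/9$.

(c) Put $e=\varepsilon_\Gamma/3$. In each arm, give $(S,Y)=(0,0)$ and $(1,1)$ probability $(1-e)/2$ each. Put the remaining mass $e$ on $(0,1)$ under treatment and on $(1,0)$ under control. Then $\delta=e$ and $\delta_S=-e$. Both arms have the positive definite covariance matrix with $V_{11}=V_{22}=(1-e^2)/4$ and $V_{12}=(1-e)^2/4$. By \eqref{eq:cmin},
\[
\min_{\|\Gamma\|_{\rm op}\le1-\varepsilon_\Gamma}c(\Gamma)=-e+\varepsilon_\Gamma(1-e^2)/2\ge\varepsilon_\Gamma/9>0 .
\]
Hence a small positive $\beta$ has positive worst-case utility. Moreover, $c(\Gamma)/G(\Gamma)>0$ at every admissible $\Gamma$. The selected slope $\beta$ is thus positive, with or without ridge stabilization, and $\delta_g=-\beta e<0$.
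\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:misclass}]
Treated responders and control nonresponders each have mass $(1+\delta)/2$, so $\omega=(1+\delta)e$. The first claim follows from Theorem~\ref{thm:frontier}.

Put $k=1-2e$. Then $\delta_S=k\delta$, and both arms have $V_{11}=(1-\delta^2)/4$, $V_{22}=(1-k^2\delta^2)/4$ and $V_{12}=kV_{11}$. On the unit ball, $G$ is bounded and nonnegative, and $c(0)>0$. If $\min c>0$, a small positive $\beta$ has positive worst-case utility. Otherwise $c$ vanishes somewhere on the ball, and the value of \eqref{eq:moment} is zero. By \eqref{eq:cmin}, $\min c>0$ is equivalent to
\[
k(1+\delta^2)>\{(1-\delta^2)(1-k^2\delta^2)\}^{1/2}.
\]
Squaring reduces this to $k^2(1+3\delta^2)>1-\delta^2$, which is the stated condition.
\end{proof}

\end{document}
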